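# The price of removing the multiplier in data-driven stabilization of polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven stabilization of a polynomial system leads to a polynomial inequality that must hold on an ellipsoid of $\ell$ unknown parameters. Huang, Camlibel, Carloni and van Waarde treat it with an S-lemma that has no multiplier, and relax the resulting linear matrix inequality (LMI) to a sum of squares (SOS) constraint. Pointwise, their lemma is equivalent to the classical one. We show that the equivalence does not survive the relaxation. In the worst case over state dimensions and degrees, removing the multiplier shrinks the certified radius of the ellipsoid by exactly the factor $2\sqrt\ell/(1+\sqrt\ell)$. More generally, we compute the worst-case factor of every pointwise exact homogeneous LMI without auxiliary variables. For $\ell\ge2$ it always exceeds one. The best factor at matrix size $d$ is $1+\Theta(d^{-4/(\ell-1)})$ for fixed $\ell\geq 2$. For fixed $k\geq1$, it tends to $\sec(\pi/(k+2))$ if $\ell\to\infty$ and $\binom{\ell+k}{k}\le d=o(\ell^{k+1})$. We also construct data sets with prior knowledge that come arbitrarily close to these factors, and on which no polynomial controller and Lyapunov function, of any degree, repair the loss.

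## 1 Introduction

Noisy data rarely determine a dynamical system uniquely, so a data-driven controller has to work for a whole set of systems. Under an energy bound on the noise, this set is described by a quadratic inequality. The usual tool for handling it is the S-lemma [1], which replaces the quantifier over systems by a multiplier. For linear systems this gives exact LMI conditions [2, 3]. For polynomial systems, the multiplier depends on the state and the conditions are relaxed to SOS constraints [4].

Huang, Camlibel, Carloni and van Waarde [5] design a controller by means of density functions [6] and then verify it with a common Lyapunov function. In both steps, the inequality to be certified is affine in the unknown parameters. They exploit this with an S-lemma that is exact and contains no multiplier. The lemma is used again in [7], where it is suggested that the absence of the multiplier may make the SOS relaxation less conservative.

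However, two LMIs that are equivalent at every state need not have equivalent SOS relaxations. We therefore ask whether the multiplier is still redundant in the program that is actually solved. If it is not, we want to know how much noise tolerance is lost, and whether a different multiplier-free S-lemma would avoid the loss.

The contributions of this paper are as follows.

1. We prove that the worst-case loss of any multiplier-free S-lemma, over all state dimensions and degrees, is the value of a semidefinite program in its coefficient matrices. For the lemma of [5], the loss in radius is $2\sqrt\ell/(1+\sqrt\ell)$.
2. We show that this factor is sharp for all three SOS programs of [5], on data sets with prior knowledge. The Lyapunov function and the numerator of the controller may have any degree. The denominators are assumed to have positive definite leading forms, and the strictness margin is assumed to be SOS.
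3. We determine the asymptotic trade-off between size and loss, both for fixed $\ell\ge2$ and for $\ell\to\infty$. No multiplier-free S-lemma is lossless for $\ell\ge2$, and the one in [5] is asymptotically optimal among those of size $o(\ell^2)$.

Section 2 states the problem and Section 3 relates it to earlier work. The results are in Section 4, two examples in Section 5, and the proofs in Section 6. Section 7 concludes.

## 2 Notation and problem formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for standard basis vectors and $\mathbb E$ for expectation. Inequalities in the space $\mathbb S^d$ of real symmetric $d\times d$ matrices refer to the semidefinite order. A polynomial matrix is *SOS* if it equals $H^\top H$ for a real polynomial matrix $H$. The set $\mathcal V$ consists of the polynomials that vanish at the origin and are positive elsewhere.

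The *leading form* of a polynomial is its homogeneous part of highest degree. We call a polynomial *regular* if its leading form is positive away from the origin. Examples are positive constants, positive definite quadratic forms and $(1+\|x\|^2)^k$.

### 2.2 Problem formulation

We work in the setting of [5]. The system is
$$\dot x=AF(x)+BG(x)u+w,\tag{1}$$
with $x\in\mathbb R^n$, given polynomial matrices $F$ and $G$, and $F(0)=0$. All entries of $(A,B)$ are known except for $\ell$ of them, which form a vector $\theta$. The data are finitely many samples of $(\dot x,x,u)$. The squared norms of the corresponding noise samples sum to at most $\Phi_{11}$. As in [5], we make the *rank assumption* that the sampled vectors $(F(x),G(x)u)$ span their ambient space.

The parameters compatible with the data then form an ellipsoid
$$\big\{\hat\theta+(-N_{22})^{-1/2}s\ \big|\ \|s\|\le r\big\}.$$
Here $\hat\theta$ is the least-squares estimate and $-N_{22}>0$ is the Gram matrix of the regressors. The number $r^2$, denoted by $N|N_{22}$ in [5], is $\Phi_{11}$ minus the least-squares residual energy. Only the *radius* $r$ depends on $\Phi_{11}$, and we assume $r>0$.

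Consider a controller $u=c(x)/a(x)$, where $a$ and $c$ are polynomial, $a>0$ and $c(0)=0$. Put $f_\theta:=aAF+BGc$. The *design step* of [5] uses the density $a/b^\alpha$, where $\alpha>0$ and the polynomial $b$ is positive away from the origin. It concerns the polynomial
$$h(x,\theta)=b\,\nabla\!\cdot f_\theta-\alpha\frac{\partial b}{\partial x}f_\theta.\tag{2}$$
It also imposes the *integrability condition* that $aF/(b^\alpha\|x\|)$ and $Gc/(b^\alpha\|x\|)$ be integrable on $\|x\|\ge1$. The *verification step* uses a radially unbounded $V\in\mathcal V$ and concerns
$$h(x,\theta)=-\frac{\partial V}{\partial x}f_\theta.\tag{3}$$
In both steps, $h$ must be positive for all $x\ne0$ and all compatible $\theta$. Define $p\in\mathbb R[x]$ and $y\in\mathbb R^\ell[x]$ by
$$h\big(x,\hat\theta+(-N_{22})^{-1/2}s\big)=p(x)+y(x)^\top s.\tag{4}$$
The requirement is then that $p(x)>r\|y(x)\|$ for $x\ne0$.

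Up to a constant congruence, the SOS constraints in [5, Thm. 2 and Cor. 5] read
$$S_\beta:=\begin{bmatrix}p-\beta&ry^\top\\ ry&pI\end{bmatrix}\ \text{ is SOS}.\tag{5}$$
The margin $\beta$ is positive away from the origin. Throughout, we take $\beta$ to be SOS, as is the choice recommended in [5]. The reduced constraint derived in [5, Sec. 4.4.2] for the verification step reads
$$\begin{bmatrix}1&0\\0&E\end{bmatrix}^\top S_\beta\begin{bmatrix}1&0\\0&E\end{bmatrix}\ \text{ is SOS},\qquad E:=(-N_{22})^{-1/2}\Big(\frac{\partial f_\theta}{\partial\theta}\Big)^{\!\top}.\tag{6}$$
The classical S-lemma, in the form of [5, Prop. 4], has a polynomial multiplier $\gamma$. With $q=r^2\gamma$, and again up to a constant congruence, it gives
$$\begin{bmatrix}2p-q-\beta&ry^\top\\ ry&qI\end{bmatrix}\ \text{ is SOS for some }q\in\mathbb R[x].\tag{7}$$

Let $\mathcal C$ be the set of polynomial pairs $(p,y)$, in any number of variables, for which
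$$\begin{bmatrix}2p-q&y^\top\\ y&qI\end{bmatrix}\tag{8}$$
is SOS for some polynomial $q$. Then (7) says that $(p-\beta/2,ry)\in\mathcal C$.

The matrix in (5) is only one way to avoid the multiplier. The following definition covers every exact LMI that is linear in the coefficients of $\theta\mapsto h(x,\theta)$ and has no further variables.

**Definition 1.** A *multiplier-free S-lemma of size $d$* is a map
$$\mathcal M(p,y)=pI+\sum_{i=1}^\ell y_iM_i,\qquad M_i\in\mathbb S^d,$$
such that, for all $(p,y)\in\mathbb R\times\mathbb R^\ell$, we have $\mathcal M(p,y)\ge0$ if and only if $p\ge\|y\|$.

Equivalently, the largest eigenvalue of $\sum_is_iM_i$ is $1$ for every unit vector $s$. Allowing a general coefficient $M_0$ of $p$ would add nothing. Indeed, $M_0\pm M_i\ge0$ gives $\ker M_0\subseteq\ker M_i$, so one can remove this kernel and normalize $M_0$ by a congruence. The lemma of [5] is the *arrow matrix*
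$$\mathcal M_{\rm arw}(p,y)=\begin{bmatrix}p&y^\top\\ y&pI\end{bmatrix}.$$

**Definition 2.** The *loss* $\kappa(\mathcal M)$ is the infimum of all $\kappa>0$ such that $\mathcal M(p,y/\kappa)$ is SOS for every $(p,y)\in\mathcal C$.

Thus the loss is the factor by which the radius may have to shrink when the multiplier is given up.

**Problem 1 (Loss).** Compute $\kappa(\mathcal M)$, and decide whether this loss occurs in data-driven stabilization.

**Problem 2 (Size).** Determine how $\kappa^*(\ell,d)$, the infimum of $\kappa(\mathcal M)$ over all multiplier-free S-lemmas of size at most $d$, depends on $\ell$ and $d$.

## 3 Connection to previous work

The pointwise versions of (5) and (7) are shown to be equivalent in [5, Thm. 3 and Prop. 4]. That argument uses Schur complements and a rational multiplier, so it does not compare the SOS constraints. The later S-lemma of [3] is exact for quadratic matrix inequalities with Kronecker-structured $N_{22}$. It has a constant multiplier and involves no SOS relaxation. Three other lines of work are close to our problems.

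1. *SOS relaxations of the second-order cone.* Kapelevich, Coey and Vielma [8], building on [9], compare the SOS arrow constraint with a cone of sums of Jordan-algebra squares. They observe that the two differ. Our comparison is with the larger cone $\mathcal C$, is quantitative, and covers all LMI descriptions.

2. *Sizes of LMIs for the ball.* Kummer [10] proved that an LMI for the unit ball in $\mathbb R^\ell$ has size at least $\ell/2$. Li and Shu [11] obtained the optimal bound $\ell$. These bounds concern pointwise exactness. We will see that a loss tending to one requires a size that is superpolynomial in $\ell$.

3. *LMIs in matrix variables.* When the variables are replaced by matrices, implications between LMIs correspond to completely positive maps [12]. Sharp scaling constants for several matrix versions of the ball appear in [13, 14], and obstructions to finite-dimensional descriptions in [15]. Matrix tuples with $\sum_iT_i^\top T_i\le I$, and their symmetric parts, are studied in connection with joint numerical radii [16, 17]. The upper bound in Theorem 1 below is a certificate of this familiar kind. The new point is the converse: SOS constraints in ordinary commuting variables already force such a certificate to exist.

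The proof of Theorem 4 adapts the Haagerup–de la Harpe bound on the numerical radius of a nilpotent contraction [18], which is the source of the cosine. It also uses the standard construction of an isometry from two equal Gram kernels [19].

## 4 Main results

### 4.1 A formula for the loss

Definition 2 quantifies over polynomials of all degrees in any number of variables. Nevertheless, the loss can be computed by one semidefinite program.

**Theorem 1.** *For every multiplier-free S-lemma $\mathcal M$, the infimum in Definition 2 is attained, and*
$$\kappa(\mathcal M)=\min\Big\{\Big\|\sum_{i=1}^\ell T_i^\top T_i\Big\|^{1/2}\ \Big|\ T_i\in\mathbb R^{d\times d},\ T_i+T_i^\top=2M_i\Big\}.\tag{9}$$
*The loss is unchanged if Definition 2 is restricted to pairs of degree at most four in $\ell^2+\ell$ variables.*

The proof is in Section 6.2. For the arrow matrix, the minimum can be found explicitly.

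**Corollary 2.** *The loss of $\mathcal M_{\rm arw}$ is*
$$\kappa_\ell:=\frac{2\sqrt\ell}{1+\sqrt\ell}.$$
*Moreover, the following hold for any $p$, $y$ and any SOS margin $\beta$.*

*(i) Constraint (5) implies (7), with $q=p$.*

*(ii) Constraint (7) implies (5), and hence (6), with $(r,\beta)$ replaced by $(r/\kappa_\ell,\beta/2)$.*

The proof is in Section 6.3.

**Remark 1.** By (i), constraint (5) is the classical constraint with one particular multiplier. Any solution of (7) satisfies $0\le q\le2p$, so $\deg q\le\deg p$. Freeing the multiplier therefore increases neither the size nor the degree of the SOS matrix. It can increase the tolerated value of $r^2$ by a factor of up to $\kappa_\ell^2$, which tends to $4$.

### 4.2 The loss in data-driven stabilization

In a control problem, $p$ and $y$ are not arbitrary. They also depend on decision variables, so one might hope to recover the loss with another controller, density or Lyapunov function. In general this is impossible.

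**Theorem 3.** *Let $\ell\ge2$ and $\delta>0$. There exist $r_0>0$ and two systems (1), with data satisfying the rank assumption, such that (i) and (ii) below hold for every multiplier-free S-lemma $\mathcal M$. Each system has $(\ell+1)^2$ states, one input, degree at most nine and $\ell$ unknown entries.*

*(i) (Verification.) For the first system and $h$ as in (3), constraint (7) holds for all $r\le r_0$ with $a=1$, a linear $c$, $V=\frac12\|x\|^2$ and $\beta=\|x\|^2$. If*
$$r>\sqrt{1+\delta}\;r_0/\kappa(\mathcal M),\tag{10}$$
*then $\mathcal M(p,ry)$ is not SOS for any $V\in\mathcal V$, any $c$ and any regular $a>0$.*

*(ii) (Design.) For the second system and $h$ as in (2), constraint (7) and the integrability condition hold for all $r\le r_0$ with $a=1$, a linear $c$, $b=\beta=\|x\|^2$ and $\alpha=(n+10)/2$. If (10) holds, then $\mathcal M(p,ry)$ is not SOS for any $c$, $\alpha$ and regular $a,b$ that satisfy the integrability condition.*

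*If $r>\sqrt{1+\delta}\,r_0/\kappa_\ell$, then, for the same ranges of decision variables and every SOS margin, (5) fails for both systems and (6) fails for the first.*

The proof is in Section 6.4.

**Remark 2.** The choice $a=1$ covers all polynomial controllers. In (3), the polynomial $a$ multiplies the whole inequality and acts as a denominator for the SOS certificate. The theorem shows that the usual denominators $(1+\|x\|^2)^k$ do not help. We make no claim about denominators that are not regular.

### 4.3 Size versus loss

We now turn to Problem 2.

**Theorem 4.** *Let $\ell\ge2$.*

*(i) There are $C_1,C_2>0$, depending only on $\ell$, such that for all $d\ge\ell+1$,*
$$C_1d^{-4/(\ell-1)}\le\kappa^*(\ell,d)-1\le C_2d^{-4/(\ell-1)}.$$
*In particular, every multiplier-free S-lemma has loss greater than one.*

*(ii) For all integers $k\ge1$ and $d\ge\binom{\ell+k}{k}$,*
$$\cos\frac{\pi}{k+2}\le\frac1{\kappa^*(\ell,d)}\le\cos\frac\pi{k+2}+\sqrt{\frac{(k+1)!\,d}{\ell^{k+1}}}+\sqrt{\frac{k(k+1)}{2\ell}}.$$

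The proof is in Sections 6.5 and 6.6, and the S-lemmas that achieve these bounds are constructed there. By (ii), the best loss for large $\ell$ is a step function of the size exponent.

| Size $d$ | Limit of $\kappa^*(\ell,d)$ as $\ell\to\infty$ |
|---|---|
| $\ell+1\le d=o(\ell^2)$ | $2$ |
| $\binom{\ell+2}{2}\le d=o(\ell^3)$ | $\sqrt2$ |
| $\binom{\ell+3}{3}\le d=o(\ell^4)$ | $\sqrt5-1$ |

The first row shows that the lemma of [5] is asymptotically optimal among all multiplier-free S-lemmas of subquadratic size. No family of polynomial size has loss tending to one.

## 5 Illustrative examples

**Example 1.** Let $\ell=3$, $\mu\in\mathbb R^3$ and $\omega=(\omega_0,v)\in\mathbb R\times\mathbb R^3$. Consider the Euler–Rodrigues matrix
$$W(\omega)=(\omega_0^2-\|v\|^2)I+2vv^\top+2\omega_0[v]_\times,$$
where $[v]_\times$ is the matrix of the cross product with $v$. It satisfies $W^\top W=\|\omega\|^4I$. Take
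$$p=\tfrac12(\|\mu\|^2+\|\omega\|^4),\qquad y=W(\omega)^\top\mu.$$
Since $\|y\|=\|\mu\|\|\omega\|^2$, the inequality $p\ge r\|y\|$ holds everywhere if and only if $r\le1$. The multiplier $q=\|\omega\|^4$ certifies this whole range, because (8) then equals $[\mu\ \ W]^\top[\mu\ \ W]$.

For $\omega$ uniform on the unit sphere, $W(\omega)$ is a uniformly distributed rotation and satisfies (12) below. Lemma 5 and Corollary 2 show that $\mathcal M_{\rm arw}(p,ry)$ is SOS if and only if
$$r\le\tfrac12\big(1+1/\sqrt3\big)\approx0.789.$$

**Example 2.** Let $\ell\ge2$ and write $y=(y_1,y')$. A multiplier-free S-lemma of the smallest possible size $\ell$ is
$$\begin{bmatrix}p+y_1&y'^\top\\ y'&(p-y_1)I\end{bmatrix}.$$
Its loss is $(1+\kappa_{\ell-1}^2)^{1/2}$. For the upper bound, take $T_1=M_1$, and take $T_2,\dots,T_\ell$ optimal for the arrow matrix in $y'$. For the lower bound, note that every feasible $T_1$ has diagonal entries $\pm1$. An optimal tuple therefore satisfies $\sum_{i\ge2}\|T_ie_j\|^2\le\kappa(\mathcal M)^2-1$ for all $j$. The estimate in Section 6.3 uses only these vectors, and gives $\kappa(\mathcal M)^2-1\ge\kappa_{\ell-1}^2$.

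Thus, saving one row and column in this way raises the limiting loss from $2$ to $\sqrt5$.

## 6 Proofs

### 6.1 An obstruction to SOS decompositions

We first collect some elementary facts. SOS matrices are preserved by sums, polynomial congruences and substitutions. If $H$ has degree $j$ in a variable $z$, with leading coefficient $H_j$, then $H^\top H$ has degree $2j$ in $z$, with leading coefficient $H_j^\top H_j$. Hence *the leading coefficient in $z$ of an SOS matrix is SOS*.

The set $\mathcal C$ is closed under sums and under multiplication by scalar SOS polynomials. It contains $(p,0)$ whenever $p$ is SOS. If it contains $(p,y)$, then it contains $(p,-y)$ by a congruence, and $(p,\tau y)$ for $|\tau|\le1$ by convexity. Finally, for polynomial $\mu$, $W$ and $q$,
$$qI-W^\top W\text{ is SOS}\quad\Longrightarrow\quad\big(\tfrac12(\|\mu\|^2+q),\,W^\top\mu\big)\in\mathcal C.\tag{11}$$
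Indeed, (8) then equals $[\mu\ \ W]^\top[\mu\ \ W]+\operatorname{diag}(0,qI-W^\top W)$.

Let $\nu=\nu(\mathcal M)$ denote the right-hand side of (9). The minimum exists by coercivity and is positive.

**Lemma 5.** *Let $\mu\in\mathbb R^\ell$ and $\omega$ be separate vectors of variables, and let $W\in\mathbb R^{\ell\times\ell}[\omega]$ and $q\in\mathbb R[\omega]$. Suppose that, for some compactly supported probability distribution of $\omega$,*
$$\mathbb E[W_{ji}W_{j'i'}]=\begin{cases}1/\ell&\text{if }(j,i)=(j',i'),\\0&\text{otherwise.}\end{cases}\tag{12}$$
*If $\tau>0$ and $\mathcal M\big(\frac12(\|\mu\|^2+q),\tau W^\top\mu\big)$ is SOS, then $\tau^2\nu^2\le\mathbb E\,q$.*

**Proof.** Write
$$(\|\mu\|^2+q)I+2\tau\sum_{j,i}\mu_jW_{ji}M_i=H^\top H.$$
The left-hand side has degree two in $\mu$, and terms of highest degree cannot cancel in $\operatorname{tr}(H^\top H)$. Therefore $H=H_0(\omega)+\sum_j\mu_jH_j(\omega)$. Comparing coefficients gives, for $j=1,\dots,\ell$,
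$$H_0^\top H_0=qI,\qquad H_j^\top H_j=I,\qquad H_j^\top H_0+H_0^\top H_j=2\tau\sum_iW_{ji}M_i.\tag{13}$$
By the second identity, the entries of $H_j$ are bounded polynomials. Hence $H_1,\dots,H_\ell$ *do not depend on $\omega$*, and each has norm one. Define
$$\hat H_{ji}:=\mathbb E[W_{ji}H_0],\qquad T_i:=\frac1\tau\sum_{j=1}^\ell H_j^\top\hat H_{ji}.$$
The third identity in (13), together with (12), gives $T_i+T_i^\top=2M_i$. By (12), the functions $\sqrt\ell\,W_{ji}$ are orthonormal. The Cauchy–Schwarz and Bessel inequalities now yield, for every $\xi\in\mathbb R^d$,
$$\tau^2\sum_i\|T_i\xi\|^2\le\ell\sum_{j,i}\|\hat H_{ji}\xi\|^2\le\mathbb E\|H_0\xi\|^2=(\mathbb E\,q)\|\xi\|^2.$$
The claim follows from the definition of $\nu$. $\square$

We apply the lemma with the entries of $W$ themselves as variables. For $\delta>0$, put $\Delta:=W^\top W-I$ and
$$q_0:=1+\delta+\frac{\|\Delta\|_F^2}{2\delta},\qquad p_0:=\tfrac12(\|\mu\|^2+q_0),\qquad y_0:=W^\top\mu.\tag{14}$$

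**Lemma 6.** *The pairs $(p_0-\delta/4,y_0)$ and $(p_0,y_0)$ belong to $\mathcal C$. If $\tau>0$ and $\mathcal M(p_0,\tau y_0)$ is SOS, then $\tau\nu\le\sqrt{1+\delta}$.*

**Proof.** We have
$$\Big(q_0-\frac\delta2\Big)I-W^\top W=\frac1{2\delta}\Big((\delta I-\Delta)^2+\|\Delta\|_F^2I-\Delta^2\Big).$$
The matrix $\|\Delta\|_F^2I-\Delta^2$ is the sum, over the columns $v$ of $\Delta$, of
$$\|v\|^2I-vv^\top=\sum_{i<j}(v_ie_j-v_je_i)(v_ie_j-v_je_i)^\top.$$
It is therefore SOS, and (11) gives the first claim. For the second, let $W$ be a uniformly random signed permutation matrix. Then (12) holds and $q_0=1+\delta$, so Lemma 5 applies. $\square$

### 6.2 Proof of Theorem 1

Let $T_1,\dots,T_\ell$ attain the minimum in (9). Let $(p,y)\in\mathcal C$, and let $S$ be a corresponding SOS matrix (8). Its diagonal entry $q$ is SOS. Let $R$ be the block column with blocks $I,T_1/\nu,\dots,T_\ell/\nu$. Then
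$$2\mathcal M(p,y/\nu)=R^\top(S\otimes I_d)R+q\Big(I-\nu^{-2}\sum_iT_i^\top T_i\Big).$$
Both terms on the right are SOS, so $\nu$ has the property in Definition 2.

Conversely, suppose that $\kappa$ has this property, possibly only for pairs of degree at most four in $\ell^2+\ell$ variables. Then $\mathcal M(p_0,y_0/\kappa)$ is SOS for every $\delta>0$. Lemma 6 gives $\nu\le\kappa\sqrt{1+\delta}$, and letting $\delta\to0$ gives $\nu\le\kappa$. $\square$

### 6.3 Proof of Corollary 2

Index the coordinates by $0,\dots,\ell$, so that $M_i=e_0e_i^\top+e_ie_0^\top$. The matrices
$$T_i=\frac2{1+\sqrt\ell}\big(e_ie_0^\top+\sqrt\ell\,e_0e_i^\top\big)$$
are feasible in (9) and satisfy $\sum_iT_i^\top T_i=\kappa_\ell^2I$. Conversely, an optimal tuple satisfies
$$2\ell=\sum_ie_i^\top(T_i+T_i^\top)e_0\le\sum_i\|T_ie_0\|+\sum_i\|T_ie_i\|\le(\sqrt\ell+\ell)\nu.$$
Hence $\nu=\kappa_\ell$.

Item (i) is immediate. For (ii), constraint (7) and Theorem 1 show that $\mathcal M_{\rm arw}(p-\beta/2,ry/\kappa_\ell)$ is SOS. Adding $\operatorname{diag}(0,\beta I/2)$ gives (5) with the stated radius and margin. A polynomial congruence gives (6). $\square$

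### 6.4 Proof of Theorem 3

The idea is to make $(p_0,y_0)$ appear as a leading coefficient that no choice of decision variables can alter.

*The systems.* The state consists of $\ell$ coordinates $x_1,\dots,x_\ell$, the $\ell^2+\ell$ variables $(\mu,W)$ of (14), and a last coordinate $\eta=x_n$. We choose a unit vector $e$ and vectors $v_1,\dots,v_\ell$ as follows:

- for the first system, $e=\ell^{-1/2}(e_1+\dots+e_\ell)$ and $v_i=\sqrt\ell\,e_i$;
- for the second system, $e=v_i=e_1$.

In both cases $e^\top v_i=1$. Put $z=e^\top x$, $\bar x=x-ze$ and $\sigma=\|\bar x\|^2$. We regard polynomials in $x$ as polynomials in $z$ with coefficients depending on $\bar x$. Note that $p_0$ and $y_0$ depend only on $\bar x$. System $j\in\{1,2\}$ is
$$\dot x=f^{(j)}(x)-z^3\Big(p_0e+\sum_i\theta_iy_{0,i}v_i\Big)+\eta^4(\eta+u)e_n+w,\tag{15}$$
with true parameter $\theta=0$.

For the first system, define $\tilde y_i:=(v_i^\top\bar x)y_{0,i}$ and
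$$X:=z^2\bar x-\sigma ze,\qquad f^{(1)}:=-x+\sigma^3X-\delta^{-1}\|\tilde y\|^2ze.$$
For the second, let $\psi_0,\dots,\psi_6$ be the homogeneous parts of $\psi:=1+6\sigma p_0$, and define
$$\chi:=\sum_{m=0}^6\frac{\psi_m}{10-m},\qquad f^{(2)}:=-\chi x.$$
The term $\sigma^3X$ is homogeneous of degree nine. All other terms have degree at most seven.

*The data.* Take $G=\eta^4$. Let $F$ be a basis of the polynomials of degree at most nine that vanish at the origin, with first $\ell$ entries $\varphi_i:=-\|v_i\|z^3y_{0,i}$. For $i\le\ell$, the unknown entries are $A_{ii}$ in the first system and $A_{1i}$ in the second. The vector $\theta$ in (15) is their deviation from the true values. This shift does not affect $p$, $y$ or $r$.

The entries of $F$ and the function $\eta^4u$ are linearly independent, so some finite set of points $(x,u)$ satisfies the rank assumption. Let $\Gamma$ be the sum of $\varphi\varphi^\top$ over these points, and choose $r_0$ with $r_0^2I\ge\Gamma$ for both systems. The map $\varphi$ is onto $\mathbb R^\ell$, as one sees by taking $z=1$ and $W=I$. We can therefore add $\ell$ points so that the sum becomes $r_0^2I$.

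Let the noise vanish at the sampling instants. The samples can be placed on one trajectory, because $w$ is unconstrained between these instants. The matrix $-N_{22}$ is the above sum for the second system and its diagonal part for the first. In both cases $-N_{22}=r_0^2I$, $\hat\theta=0$ and $r^2=\Phi_{11}$. Put $\tau:=r/r_0$. By (4), if $h=h_0+\theta^\top h_1$, then $(p,ry)=(h_0,\tau h_1)$.

*Feasibility with a multiplier.* Let $\tau\le1$, $a=1$ and $c=-\eta$. For the first system, take $V=\frac12\|x\|^2$. Since $x^\top X=0$ and $x^\top v_i=z+v_i^\top\bar x$, formula (3) gives
$$h=\|x\|^2+z^4\Big(p_0-\frac\delta4+\theta^\top y_0\Big)+z^2\Big(\frac\delta4z^2+\frac1\delta\|\tilde y\|^2+z\,\theta^\top\tilde y\Big).$$
The first bracket corresponds to a pair in $\mathcal C$ by Lemma 6. So does the second, by (11) applied to the vector $\sqrt{2/\delta}\,\tilde y$, the matrix $\sqrt{\delta/2}\,zI$ and $q=\delta z^2/2$. Hence $(p-\frac12\|x\|^2,ry)\in\mathcal C$, which is (7).

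For the second system, take $b=\|x\|^2=z^2+\sigma$ and $2\alpha=n+10$. The integrability condition holds because $2\alpha>n+8$. By Euler's identity, $\nabla\cdot(\psi_mx)=(n+m)\psi_m$, so $f^{(2)}$ contributes exactly $b\psi$ to (2). The remaining term contributes $(2\alpha z^4-3z^2b)(p_0+\theta^\top y_0)$. Thus
$$h=\|x\|^2+6\sigma^2p_0+(2\alpha-3)z^4(p_0+\theta^\top y_0)+3z^2\sigma(p_0-\theta^\top y_0),$$
and (7) follows in the same way.

*Infeasibility without a multiplier.* Suppose that $\mathcal M(p,ry)$ is SOS, so that in particular $p\ge0$. From now on we restrict to the hyperplane $\eta=0$. There, the term $\eta^4(a\eta+c)e_n$ of $f_\theta$ and its divergence vanish, so $c$ drops out of $h$. We claim that
$$h=\lambda z^m(p_0+\theta^\top y_0)+\text{terms of lower degree in }z\tag{16}$$
for some $m$ and some constant $\lambda>0$. Given the claim, the leading coefficient in $z$ of $\mathcal M(p,ry)$ is $\lambda\mathcal M(p_0,\tau y_0)$, and this matrix is SOS. Lemma 6 and Theorem 1 then give $\tau\kappa(\mathcal M)\le\sqrt{1+\delta}$, contrary to (10).

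To prove the claim, note that the degree in $z$ of a regular polynomial equals its total degree, and that its leading coefficient in $z$ is a positive constant. Denote these by $D_a,a_0$ for $a$, and by $D_b,b_0$ for $b$.

For the second system, $\chi$ does not depend on $z$. Hence the contribution of $f^{(2)}$ to (2) has degree at most $D_a+D_b$ in $z$. It follows that (16) holds with
$$m=D_a+D_b+2,\qquad\lambda=a_0b_0(\alpha D_b-D_a-3).$$
Since $z^9$ is a linear combination of the entries of $F$, the integrability condition gives $\alpha D_b>D_a+8+n$. Therefore $\lambda>0$.

For the first system, the vector field is tangent to the hyperplane, so only the restriction of $V$ matters. Let this restriction have degree $D$ and leading form $V_D$. Then $V_D$ is nonzero and nonnegative. The polynomial $p/a$ is nonnegative and has degree at most $D+8$. Its homogeneous part of that degree is $-\sigma^3\frac{\partial V_D}{\partial x}X$. Consequently, $V_D$ is nonincreasing along the flow of $X$.

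This flow preserves the unit sphere, on which $\dot z=-z(1-z^2)$. Every unit vector with $z>0$ therefore tends to $e$ in backward time. Hence $e$ maximizes $V_D$ on this open hemisphere. Since $V_D$ cannot vanish on the whole hemisphere, $V_D(e)>0$. Moreover, the gradient of $V_D$ at $e$ is radial, so it equals $DV_D(e)e^\top$. Thus
$$\frac{\partial V}{\partial x}=DV_D(e)z^{D-1}e^\top+\text{terms of lower degree in }z.$$
As $f^{(1)}$ has degree two in $z$ and $e^\top v_i=1$, we obtain (16) with $m=D_a+D+2$ and $\lambda=a_0DV_D(e)>0$. This proves (i) and (ii).

*The constraints (5) and (6).* If (5) holds, then adding $\beta$ to the first diagonal entry shows that $\mathcal M_{\rm arw}(p,ry)$ is SOS. The preceding argument applies.

Now suppose that (6) holds for the first system. Its first diagonal entry gives $p\ge0$, which is all that was used to prove (16). Here
$$E=-\sqrt\ell\,r_0^{-1}az^3\,[\operatorname{diag}(y_0)\ \ 0].$$
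Add $\beta$ to the first diagonal entry and delete the zero rows and columns. Then multiply the first row and column by $-\sqrt\ell\,r_0^{-1}az^3$. This shows that $a^2z^6\Lambda\mathcal M_{\rm arw}(p,ry)\Lambda$ is SOS, where $\Lambda:=\operatorname{diag}(1,y_{0,1},\dots,y_{0,\ell})$. Taking the leading coefficient in $z$ gives
$$\Lambda\mathcal M_{\rm arw}(p_0,\tau y_0)\Lambda=H^\top H$$
for some polynomial matrix $H$, with columns indexed by $0,\dots,\ell$.

For $i\ge1$, column $i$ of $H$ has squared norm $y_{0,i}^2p_0$, so it vanishes at every real zero of $y_{0,i}$. The quadratic form $y_{0,i}=\sum_jW_{ji}\mu_j$ changes sign, and it is irreducible because its rank is $2\ell\ge4$. An irreducible polynomial that changes sign divides every polynomial vanishing on its real zero set [20, Thm. 4.5.1]. Therefore $H\Lambda^{-1}$ is polynomial and $\mathcal M_{\rm arw}(p_0,\tau y_0)$ is SOS. Lemma 6 gives $\tau\kappa_\ell\le\sqrt{1+\delta}$, as required. $\square$

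### 6.5 Proof of Theorem 4: lower bounds on the loss

Let $\mathcal M$ have size at most $d$ and loss $\kappa$. Divide an optimal tuple in (9) by $\kappa$, and write $T(s)=\sum_is_iT_i$ for the result. Then $\sum_iT_i^\top T_i\le I$. For every unit vector $s$,
$$\|T(s)\|\le1,\qquad\xi^\top T(s)\xi=1/\kappa\ \text{ for some unit vector }\xi.\tag{17}$$
For a word $\mathbf i=(i_1,\dots,i_m)$, put $T_{\mathbf i}=T_{i_1}\cdots T_{i_m}$ and $s_{\mathbf i}=s_{i_1}\cdots s_{i_m}$. Then $T(s)^m=\sum_{\mathbf i}s_{\mathbf i}T_{\mathbf i}$. By induction on $m$,
$$\sum_{\mathbf i}T_{\mathbf i}^\top T_{\mathbf i}\le I,\qquad\text{and hence}\qquad\sum_{\mathbf i}\|T_{\mathbf i}\|_F^2\le d.\tag{18}$$
In both parts we find an $s$ for which a power of $T(s)$ is small.

*Part (i).* Let $s$ be uniform on the unit sphere. Let $\lambda>0$ be the largest eigenvalue of $\mathbb E[s^{\otimes m}(s^{\otimes m})^\top]$, with eigenvector $v$. The function $g(s)=v^\top s^{\otimes m}$ is nonzero and satisfies $\lambda g(s')=\mathbb E[(s^\top s')^mg(s)]$. Evaluating at a maximizer of $|g|$ on the sphere gives
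$$\lambda\le\mathbb E|s_1|^m=\frac{\Gamma(\frac\ell2)\,\Gamma(\frac{m+1}2)}{\sqrt\pi\,\Gamma(\frac{m+\ell}2)}\le Cm^{-(\ell-1)/2},$$
where $\Gamma$ is the gamma function and $C\ge1$ depends only on $\ell$. Applying this bound to each entry of $T(s)^m$ and using (18), we obtain
$$\mathbb E\|T(s)^m\|_F^2\le Cd\,m^{-(\ell-1)/2}.$$
For $m=\lceil(4Cd)^{2/(\ell-1)}\rceil$, some $T=T(s)$ therefore satisfies $\|T^m\|\le\frac12$. With $\xi$ as in (17),
$$\tfrac12\le\|\xi-T^m\xi\|\le m\|\xi-T\xi\|\le m\sqrt{2-2/\kappa}.$$
Hence $\kappa-1\ge1-1/\kappa\ge1/(8m^2)\ge C_1d^{-4/(\ell-1)}$.

*Part (ii).* Let $m=k+1$, and let $s$ be uniform on $\{\pm\ell^{-1/2}\}^\ell$. Write $T(s)^m=R_1+R_2$, where $R_1$ collects the words with distinct letters.

At most $\binom m2\ell^{m-1}$ words have a repeated letter, and $s_{\mathbf i}^2=\ell^{-m}$. By Cauchy–Schwarz and (18), $\|R_2\|^2\le\binom m2/\ell$ for every $s$. In $R_1$, group the words by their set of letters. Each group has $m!$ words, and the monomials of different groups are orthogonal. Hence $\mathbb E\|R_1\|_F^2\le m!\,d/\ell^m$. Some $T=T(s)$ therefore satisfies
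$$\|T^{k+1}\|\le\sqrt{\frac{(k+1)!\,d}{\ell^{k+1}}}+\sqrt{\frac{k(k+1)}{2\ell}}.\tag{19}$$

Put $D=(I-T^\top T)^{1/2}$. For all vectors $\xi,\xi'$, telescoping gives
$$\xi^\top\xi'=\sum_{j=0}^{k-1}(DT^j\xi)^\top(DT^j\xi')+(T^k\xi)^\top(T^k\xi').$$
Take $\xi$ as in (17). Set $t_j=\|DT^j\xi\|$ for $j<k$ and $t_k=\|T^k\xi\|$. The choice $\xi'=\xi$ gives $\sum_{j=0}^kt_j^2=1$. The choice $\xi'=T\xi$, together with $\|D\|\le1$, gives
$$\frac1\kappa\le\sum_{j=0}^{k-1}t_jt_{j+1}+\|T^{k+1}\|.$$
From the spectrum of the path on $k+1$ vertices,
$$\max_{t_0^2+\dots+t_k^2=1}\ \sum_{j=0}^{k-1}t_jt_{j+1}=\cos\frac\pi{k+2},\tag{20}$$
with a maximizer proportional to $\big(\sin\frac{(j+1)\pi}{k+2}\big)_{j=0}^k$. Together with (19), this proves the upper bound on $1/\kappa^*$. $\square$

### 6.6 Proof of Theorem 4: upper bounds on the loss

We use the following facts about spherical harmonics on the unit sphere of $\mathbb R^\ell$ [21, Ch. 2]. Let $Y_m(s)$ list an orthonormal basis of the harmonics of degree $m$, scaled by a common factor so that $\|Y_m(s)\|=1$.

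- We have $Y_m(s)^\top Y_m(s')=g_m(s^\top s')$, where $g_m$ is the Gegenbauer polynomial with $g_m(1)=1$.
- For each orthogonal matrix $O$, there is an orthogonal matrix $U_m$ with $Y_m(Os)=U_mY_m(s)$.
- The total length $d_k$ of $Y_0,\dots,Y_k$ is $\binom{\ell+k-1}{k}+\binom{\ell+k-2}{k-1}$. It is at most $\binom{\ell+k}k$ and at most $2(k+1)^{\ell-1}$.
- With $\pi_0=1$ and $\pi_m=\frac{m+\ell-2}{2m+\ell-2}$ for $m\ge1$,
$$t\,g_m(t)=\pi_mg_{m+1}(t)+(1-\pi_m)g_{m-1}(t).\tag{21}$$

Let $P$ be a probability vector on $\{0,\dots,k\}$. By (21), the identity $t\sum_mP_mg_m(t)=\sum_mP'_mg_m(t)$ defines a probability vector $P'$ on $\{0,\dots,k+1\}$. Put
$$\lambda_P:=\sum_m\sqrt{P_mP'_m}.$$

**Lemma 7.** *If $\lambda_P>0$, then there is a multiplier-free S-lemma of size $d_k$ with loss at most $1/\lambda_P$.*

**Proof.** Define
$$\xi(s)=\big(\sqrt{P_m}\,Y_m(s)\big)_{m\le k},\qquad\xi'(s)=\big(\sqrt{P'_m}\,Y_m(s)\big)_{m\le k+1},$$
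and embed $\mathbb R^{d_k}$ in $\mathbb R^{d_{k+1}}$ by appending zeros. By the definition of $P'$, the families $\xi'(s)$ and $s\otimes\xi(s)$ have the same inner products. Hence there is a linear map $J$ with $J\xi'(s)=s\otimes\xi(s)$ that is isometric on the span of the vectors $\xi'(s)$ and zero on its orthogonal complement.

Define $d_k\times d_k$ matrices $T_i$ by $Jv=\sum_ie_i\otimes T_iv$ for $v\in\mathbb R^{d_k}$, and put $T(s)=\sum_is_iT_i$. Then $\sum_iT_i^\top T_i\le I$, and
$$\xi(s)^\top T(s)\xi(s)=\big(J\xi'(s)\big)^\top J\xi(s)=\xi'(s)^\top\xi(s)=\lambda_P.$$

For an orthogonal $O$, let $U=\operatorname{diag}(U_0,\dots,U_k)$ and $U'=\operatorname{diag}(U,U_{k+1})$. The identity $JU'=(O\otimes U)J$ holds on every $\xi'(s)$. Both sides vanish on the orthogonal complement of these vectors, which is invariant under $U'$. It follows that $T(Os)=UT(s)U^\top$.

Therefore the largest eigenvalue $\lambda$ of $\frac12(T(s)+T(s)^\top)$ is the same for all unit vectors $s$, and $\lambda\ge\lambda_P$. The matrices $M_i=(T_i+T_i^\top)/(2\lambda)$ satisfy Definition 1. By Theorem 1, their loss is at most $1/\lambda$. $\square$

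It remains to choose $P$.

*Part (ii).* Let $t_0,\dots,t_k\ge0$ attain (20). By (21), each power $t^j$ is a convex combination $\sum_{m\le j}w_{jm}g_m(t)$. Choose $P_m=\sum_{j=0}^kt_j^2w_{jm}$, so that $P'_m=\sum_{j=1}^{k+1}t_{j-1}^2w_{jm}$. By Cauchy–Schwarz,
$$\lambda_P\ge\sum_m\sum_{j=1}^kt_{j-1}t_jw_{jm}=\cos\frac\pi{k+2}.$$
Since $d_k\le\binom{\ell+k}{k}$, Lemma 7 completes the proof of (ii).

*Part (i).* Here all implied constants depend only on $\ell$. Let $L\ge2$ be an integer and $k=2L$. Define
$$\phi(t)=\max\{0,(t-1)(2-t)\},\qquad Q(t)=\phi(t/L)^4,\qquad P_m=Q(m)/Z,$$
where $Z=\sum_mQ(m)$. Since $\phi\ge3/16$ on $[5/4,7/4]$, we have $1/Z=O(1/L)$. Both $P_m$ and $P'_m$ vanish unless $L\le m\le2L$. For such $m$, the recurrence (21) gives
$$Z(P'_m-P_m)=\tfrac12\big(Q(m-1)-2Q(m)+Q(m+1)\big)+(\varepsilon Q)(m-1)-(\varepsilon Q)(m+1),$$
where $\varepsilon(t)=\frac{\ell-2}{2(2t+\ell-2)}$.

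The function $Q$ is twice continuously differentiable. On $[m-1,m+1]$ we have $\varepsilon=O(L^{-1})$ and $\varepsilon'=O(L^{-2})$. Hence both $Q''(t)$ and $(\varepsilon Q)'(t)$ are $O(L^{-2}\phi(t/L)^2)$ on this interval. As $\phi$ is $1$-Lipschitz, $\phi(t/L)^2\le2(\sqrt{Q(m)}+L^{-2})$ there. Consequently,
$$Z|P'_m-P_m|=O\big(L^{-2}\sqrt{Q(m)}+L^{-4}\big).$$
If $\sqrt{Q(m)}\ge L^{-2}$, we use $|\sqrt u-\sqrt v|\le|u-v|/\sqrt v$ with $v=Q(m)$. Otherwise, we use $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$. In both cases,
$$\big|\sqrt{ZP'_m}-\sqrt{ZP_m}\big|=O(L^{-2}).$$
Summing over the $L+1$ relevant values of $m$ gives
$$1-\lambda_P=\tfrac12\sum_m\big(\sqrt{P'_m}-\sqrt{P_m}\big)^2=O(L^{-4}).$$

For large $L$, Lemma 7 thus provides a multiplier-free S-lemma of size at most $2(2L+1)^{\ell-1}$ and loss $1+O(L^{-4})$. Taking the largest $L$ for which this size bound is at most $d$ proves the upper bound for all large $d$. The finitely many remaining values $d\ge\ell+1$ are covered by the arrow matrix, after enlarging $C_2$. $\square$

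## 7 Conclusion

The multiplier of the S-lemma is redundant for pointwise affine inequalities on an ellipsoid, but it is not redundant for their SOS relaxations once there are two or more unknown parameters. For the S-lemma of [5], removing it costs a factor of at most $2\sqrt\ell/(1+\sqrt\ell)$ in the certified radius. With regular denominators and SOS margins, this factor is sharp for both controller design and stability verification. Larger multiplier-free LMIs reduce the loss at the rates in Theorem 4, but none eliminates it. In contrast, keeping the multiplier adds one scalar polynomial and leaves the size and degree of the SOS matrix unchanged.

These are worst-case results. The systems in Theorem 3 use prior knowledge and have $(\ell+1)^2$ states. The exact loss for a fixed small state dimension, and for systems in which every entry is unknown, remains open.
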